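\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Short Proof of the Privacy and Convergence Trade-off\\
in One-Bit Distributed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the trade-off between privacy and
convergence rate that Ke, Wang and Zhang obtained for distributed estimation
with one-bit messages, and of the theorems behind it. For the privacy, the
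Fisher information bound follows from the Hellinger affinity of two coins and
one telescoping sum. For the convergence, all almost sure rates follow from
one inequality for the logarithm of the normalized error, without matrix
products or averaging of the Markovian graphs. The proof also weakens the
moment condition and removes a logarithmic factor outside a critical case.
Two details of the original statements, neither of which affects the
trade-off, are shown by examples to need correction.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} that estimate a common parameter have to exchange
messages, and the messages reveal something about their observations. Ke,
Wang and Zhang \cite{KWZ} study an algorithm in which every message is one
dithered bit. They show that the Fisher information leaked about the $k$-th
observation can be made $O(k^{-\chi})$ while the estimation error is
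$O(k^{-(\nu-\chi/2)})$ almost surely, whenever $1\le\chi<2\nu<2$. This is
their Theorem 5. Its content lies in a privacy bound (their Theorem 1) and a
convergence rate (their Theorem 4).

The closest earlier work is \cite{KLZZ}, which analyzes estimation by
comparison of binary signals over a fixed graph. Running consensus on a faster
time scale than innovation goes back to \cite{KM}, and Fisher information is
used as a privacy metric in \cite{FS}. For stochastic approximation with
Markovian noise, \cite{QXLZ} obtains almost sure rates by cutting time into
growing blocks, and \cite{LXZ} improves them through the Poisson equation.
These two results concern one step-size sequence and a time-invariant
contraction, so they do not cover the present algorithm.

The analysis in \cite{KWZ} rests on an appendix of eleven lemmas and three
corollaries, and on further imported estimates. It develops a calculus of
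conditional Fisher information, writes the error as a linear system with
random matrices, and treats harmonic and slower step-sizes by different
methods. This paper replaces that analysis. Its contributions are as follows.
\begin{enumerate}
\item The privacy bound is proved directly. Once the bits are fixed, changing
an observation shifts the state of one sensor by a deterministic amount.
\item All convergence rates are deduced from one pathwise inequality. The
proof uses two elementary lemmas and, beyond textbook probability, only the
Robbins--Siegmund theorem \cite{RS}.
\item The trade-off is proved under the hypotheses stated for it in
\cite{KWZ}. The proof there passes through results that also require moments
of order greater than four and a stationary graph sequence.
\end{enumerate}

Several ingredients are borrowed. Factorizing the law of a transcript is
standard in communication lower bounds \cite{BJKS,BHO}, and the link between
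Hellinger distance and Fisher information is Le Cam's \cite[Ch.~7]{vdV}. The
energy estimate that opens Section~\ref{sec:conv} is that of \cite{KLZZ,KWZ},
and the proof of Theorem~\ref{thm:conv} adapts the outline of
\cite[Theorem 4.1]{KLZZ}. Studying a process through its logarithmic size and
its direction is Khasminskii's method \cite{Kh}. Lemma~\ref{lem:mart} combines
an exponential supermartingale as in \cite{Fr} with the Shiryaev--Roberts
recursion \cite{Ro}.

Sections~\ref{sec:prob} and \ref{sec:algo} recall the model and the algorithm.
Sections~\ref{sec:priv}--\ref{sec:trade} treat privacy, convergence and the
trade-off. Section~\ref{sec:ex} justifies the two corrections, and
Section~\ref{sec:concl} concludes. Theorems are numbered as in \cite{KWZ}.
Theorems~\ref{thm:gauss} and \ref{thm:conv} are by-products and are not needed
for the trade-off.

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\col\{\cdot\}$ stacks vectors.
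Symmetric matrices are ordered by their quadratic forms. A sum over $\{i,j\}$
counts each undirected edge once. The letter $K$ denotes deterministic
constants. The letters $c,C$ denote positive finite constants that may depend
on the sample path but not on time. All three may change from line to line.

\section{Preliminaries and problem formulation}\label{sec:prob}

\subsection{Communication graphs}
There are $N$ sensors and $M$ undirected graphs on them, with symmetric
positive edge weights. The graph $G_k$ used at time $k$ is selected by a
homogeneous, irreducible and aperiodic Markov chain with arbitrary initial law.
It has edge set $E_k$, weights $a_{ij,k}$ and neighbour sets $N_{i,k}$. The
union of the $M$ graphs has edge set $\mathcal E$ and neighbour sets
$\mathcal N_i$. Put $q_{ij,k}=\mathbb P\{\{i,j\}\in E_k\}$.

\begin{assumption}\label{a:graph}
The edges in $\mathcal E$ connect all sensors.
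\end{assumption}

\subsection{Observation model}
Sensor $i$ observes $y_{i,k}=H_{i,k}\theta+w_{i,k}\in\R^{m_i}$, where
$\theta\in\R^n$ is unknown and $\E H_{i,k}=\bar H_i$ is known. Put
$Q_i=\bar H_i^\top\bar H_i$.

\begin{assumption}\label{a:obs}
$\lambda_H:=\lambda_{\min}(\sum_iQ_i)>0$.
\end{assumption}

\begin{assumption}\label{a:noise}
The variables $w_{i,k},H_{i,k}$ are mutually independent and independent of
the graphs. Their moments of some order $\rho>2$ are uniformly bounded, and
$\E w_{i,k}=0$.
\end{assumption}

\subsection{Privacy metric}
The transcript $S$ consists of all graphs and all transmitted bits. Fix $i,k$,
and let $p_y$ be the law of the transcript up to time $T$ when the algorithm is
run with $y_{i,k}=y$. This is a law on a finite set.

\begin{definition}
The Fisher information of $S$ about $y_{i,k}$ at the value $y$ is
\[
\FI_S(y)=\lim_{T\to\infty}\sum_{s:\,p_y(s)>0}
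\frac{\nabla_yp_y(s)\nabla_yp_y(s)^\top}{p_y(s)} .
\]
Conditional Fisher information is obtained by using conditional laws and
averaging over the conditioning variables.
\end{definition}

As in \cite{KWZ}, the definition presupposes that these derivatives exist. No
other regularity is used.

\subsection{Problem of interest}
The task is to bound $\E\FI_S(y_{i,k})$ and the estimation error together.
Privacy is called dynamically enhanced if each positive definite term of the
sequence $\E\FI_S(y_{i,k})$ strictly exceeds all sufficiently late terms. This
holds whenever the sequence tends to zero.

\section{The privacy-preserving algorithm}\label{sec:algo}

Let $\varphi_1,\varphi_2,\ldots$ run cyclically through the standard basis of
$\R^n$. From given initial estimates, the algorithm of \cite{KWZ} computes
$x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1}$. Sensor $i$ sends to $j\in N_{i,k}$
the bit $s_{ij,k}$, equal to $1$ if $x_{i,k}+d_{ij,k}\le C_{ij}$ and to $-1$
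otherwise. It then sets
\begin{equation}\label{eq:algo}
\hat\theta_{i,k}=\hat\theta_{i,k-1}
+\varphi_k\sum_{j\in N_{i,k}}\alpha_{ij,k}a_{ij,k}(s_{ij,k}-s_{ji,k})
+\beta_{i,k}\bar H_i^\top(y_{i,k}-\bar H_i\hat\theta_{i,k-1}).
\end{equation}
Here $\alpha_{ij,k}>0$, $\beta_{i,k}\ge0$, and the privacy noise $d_{ij,k}$
has distribution function $F_{ij,k}$. The quantities $C_{ij}$,
$\alpha_{ij,k}$ and $F_{ij,k}$ are symmetric in $i,j$.

\begin{assumption}\label{a:dither}
i) $F_{ij,k}$ has a density $f_{ij,k}$.
ii) $\eta_{ij,k}:=\sup f_{ij,k}^2/[F_{ij,k}(1-F_{ij,k})]<\infty$.
iii) There are $\zeta_{ij,k}>0$ such that on each compact set
$f_{ij,k}/\zeta_{ij,k}$ is bounded away from zero, uniformly in $i,j,k$.
iv) The $d_{ij,k}$ are mutually independent, and independent of the graphs and
observations.
\end{assumption}

\begin{assumption}\label{a:step}
i) $\sum_k\alpha_{ij,k}^2<\infty$ and $\alpha_{ij,k}=O(\alpha_{ij,k+1})$.
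ii) The same holds for $\beta_{i,k}$.
iii) $\sum_kz_k=\infty$, where $z_k$ is the least of all the numbers
$\alpha_{ij,k}\zeta_{ij,k}$ and $\beta_{i,k}$.
\end{assumption}

\begin{remark}
Three conventions used by the proofs in \cite{KWZ} have been made explicit.
The chain is irreducible and aperiodic, the transcript reveals the weighted
graphs, and independence is mutual (a footnote there mentions only pairs).
\end{remark}

\section{Privacy analysis}\label{sec:priv}

If $\bar H_i=0$, then \eqref{eq:algo} ignores $y_{i,k}$ and nothing is leaked.
Otherwise let $\lambda_i$ be the least positive eigenvalue of $Q_i$, and put
$\Pi_{k,t}=\prod_{l=k+1}^{t-1}(1-\lambda_i\beta_{i,l})$.

\begin{theorem}\label{thm:priv}
Suppose Assumptions \ref{a:noise} and \ref{a:dither} i), ii), iv) hold, and
$\beta_{i,k}\lambda_{\max}(Q_i)<1$ for all $k$. Then
\begin{equation}\label{eq:priv}
\E\FI_S(y_{i,k})\le\beta_{i,k}^2\sum_{j\in\mathcal N_i}\sum_{t>k}
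q_{ij,t}\eta_{ij,t}\Pi_{k,t}^2\,\bar H_i\bar H_i^\top .
\end{equation}
The bound is finite if $\beta_{i,t}\to0$ and
$\sum_t\eta_{ij,t}\Pi_{0,t+1}^2<\infty$ for all $j\in\mathcal N_i$.

Furthermore, suppose $\eta_{ij,k}\le\eta_{ij}^\circ k^{-2\epsilon_{ij}}$ with
$\epsilon_{ij}\ge0$. Let $\beta_{i,k}=\beta_i^\circ k^{-\delta_i}$ for
$k\ge k_{i,0}$ and $\beta_{i,k}=0$ before, where $\beta_i^\circ>0$,
$\delta_i\in(\frac12,1]$ and $2\lambda_i\beta_i^\circ+2\epsilon_{ij}>1$. Then
the information is zero for $k<k_{i,0}$, and for $k\ge k_{i,0}$,
\begin{equation}\label{eq:privrate}
\E\FI_S(y_{i,k})\le\sum_{j\in\mathcal N_i}\bar q_{ij}R_{ij,k}\beta_{i,k}
\frac{\eta_{ij}^\circ}{k^{2\epsilon_{ij}}}\bar H_i\bar H_i^\top
=O\Big(\sum_{j\in\mathcal N_i}k^{-\delta_i-2\epsilon_{ij}}\Big),
\end{equation}
where $\bar q_{ij}=\sup_tq_{ij,t}$ and
\[
R_{ij,k}=\beta_{i,k}\,\frac{k+1+\mu}{\mu-1}
\Big(\frac{k}{k+1}\Big)^{2\epsilon_{ij}},\qquad
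\mu=2\lambda_ik\beta_{i,k}+2\epsilon_{ij}.
\]
In particular, privacy is dynamically enhanced.
\end{theorem}

\begin{proof}
Fix a horizon $T$. Condition on the graphs and on all observations except
$y_{i,k}$, and compare the inputs $y$ and $y+h$. When the bits are held fixed,
the recursions \eqref{eq:algo} are affine and uncoupled. Hence the change of
input affects only the $x_{i,t}$ with $t>k$, and shifts them by
$\bar\varphi_t^\top h$, where
\[
\bar\varphi_t=\beta_{i,k}\bar H_i\prod_{l=k+1}^{t-1}(I_n-\beta_{i,l}Q_i)\,\varphi_t .
\]

The affinity of two laws $p,p'$ is $\sum_s\sqrt{p(s)p'(s)}$. For two coins
with success probabilities $\sin^2\psi$ and $\sin^2\psi'$, where
$\psi,\psi'\in[0,\pi/2]$, it equals $\cos(\psi-\psi')\ge1-(\psi-\psi')^2/2$.
By Assumption~\ref{a:dither} ii), $\arcsin\sqrt{F_{ij,t}}$ is Lipschitz with
constant $\sqrt{\eta_{ij,t}}/2$. So, whatever the earlier bits are, the two
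conditional laws of $s_{ij,t}$, $t>k$, have affinity at least
$1-\eta_{ij,t}(\bar\varphi_t^\top h)^2/8$. For every other bit the two
conditional laws coincide. Sum out the bits from last to first, and use
$\prod_l\max\{1-c_l,0\}\ge1-\sum_lc_l$ for $c_l\ge0$. The two transcripts then
have affinity at least
\[
1-\frac18\sum_{t=k+1}^T\sum_{j\in N_{i,t}}\eta_{ij,t}(\bar\varphi_t^\top h)^2 .
\]
The conditioning variables have the same law under both inputs. By the
Cauchy--Schwarz inequality, the affinity of the mixtures is at least the mean
of the conditional affinities. Therefore
\[
4\sum_s\Big(\sqrt{p_{y+h}(s)}-\sqrt{p_y(s)}\Big)^2
\le\sum_{j\in\mathcal N_i}\sum_{t=k+1}^Tq_{ij,t}\eta_{ij,t}(\bar\varphi_t^\top h)^2 .
\]
Discard the terms with $p_y(s)=0$, replace $h$ by $\varepsilon h$ and divide by
$\varepsilon^2$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives
\begin{equation}\label{eq:sharp}
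h^\top\FI_S(y)h\le\sum_{j\in\mathcal N_i}\sum_{t>k}
q_{ij,t}\eta_{ij,t}(\bar\varphi_t^\top h)^2 .
\end{equation}
The vector $\bar H_i^\top h$ lies in the range of $Q_i$. This subspace is
invariant under $I_n-\beta_{i,l}Q_i$, whose norm on it is
$1-\lambda_i\beta_{i,l}$. Hence
$|\bar\varphi_t^\top h|\le\beta_{i,k}\Pi_{k,t}\|\bar H_i^\top h\|$, which proves
\eqref{eq:priv}. Finiteness follows because $\Pi_{k,t}/\Pi_{0,t+1}$ is bounded
in $t$ when $\beta_{i,t}\to0$.

For \eqref{eq:privrate}, fix $j$ and $k\ge k_{i,0}$, and put
$c_t=t^{-2\epsilon_{ij}}\Pi_{k,t}^2$ for $t>k$. Since
$t\beta_{i,t}\ge k\beta_{i,k}\ge\beta_i^\circ$, we have $\mu>1$ and
\[
\frac{c_t}{c_{t+1}}=\frac{(1+1/t)^{2\epsilon_{ij}}}{(1-\lambda_i\beta_{i,t})^2}
\ge\exp\Big(\frac{\mu}{t+1}\Big)\ge1+\frac{\mu}{t+1}.
\]
Thus $(\mu-1)c_t\le(t+\mu)c_t-(t+1+\mu)c_{t+1}$, and telescoping gives
$\sum_{t>k}c_t\le\frac{k+1+\mu}{\mu-1}(k+1)^{-2\epsilon_{ij}}$. Insert this in
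\eqref{eq:priv}. Finally, $R_{ij,k}$ is bounded because $\mu-1$ is of exact
order $k^{1-\delta_i}$.
\end{proof}

\begin{remark}\label{rem:R}
In \cite{KWZ} the chain is stationary in \eqref{eq:privrate}, so that
$\bar q_{ij}$ is the stationary probability of the edge. Following the proof
there, we place $\eta_{ij,t}$ outside the product in the summability condition,
and use the envelope of $\eta_{ij,k}$ in \eqref{eq:privrate}. For $\delta_i=1$
and $k\ge2$, Bernoulli's inequality gives
$1+\frac{1+\mu}{k}\le(\frac{k+1}{k-1})^\mu$, so $R_{ij,k}$ is at most the
coefficient in \cite{KWZ}. For $\delta_i<1$ the coefficient printed there can be
too small (Section~\ref{sec:ex}), but both coefficients tend to
$1/(2\lambda_i)$.
\end{remark}

Let $\bar X$ be the transcript in which each bit $s_{ij,t}$ is replaced by the
real number $x_{i,t}+d_{ij,t}$.

\begin{theorem}\label{thm:gauss}
Under the conditions of Theorem~\ref{thm:priv}, if the privacy noises are
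Gaussian and $\mathcal Y=\{y_{i,t}:t\ne k\}$, then
$\FI_S(y_{i,k}|\mathcal Y)\le\frac2\pi\FI_{\bar X}(y_{i,k}|\mathcal Y)$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. The classical
comparison of the Gaussian measure of a centred square with that of its
circumscribed disc gives $(2\Phi(x)-1)^2\le1-\exp(-x^2)$, that is,
$(\Phi')^2\le\frac2\pi\Phi(1-\Phi)$. So
$\eta_{ij,t}\le2/(\pi\sigma_{ij,t}^2)$, where $\sigma_{ij,t}^2$ is the noise
variance. The proof of \eqref{eq:sharp} remains valid with $\mathcal Y$ fixed.

Given the graphs and observations, the density of $\bar X$ up to time $T$ has
one factor for each sensor, and that factor involves only the observations of
that sensor. So the score given $\mathcal Y$ comes from the factor of sensor
$i$, and equals
$\sum_{t=k+1}^T\sum_{j\in N_{i,t}}\sigma_{ij,t}^{-2}(d_{ij,t}-\E d_{ij,t})\bar\varphi_t$.
Its covariance is
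$\sum_{t,j}q_{ij,t}\sigma_{ij,t}^{-2}\bar\varphi_t\bar\varphi_t^\top$.
Let $T\to\infty$ and compare with \eqref{eq:sharp}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Throughout this section, Assumptions \ref{a:graph}--\ref{a:noise} and
\ref{a:dither} i), iii), iv) hold, and the step-sizes are square summable. Let
$h_k$ be the largest step-size at time $k$, and put
\begin{gather*}
e_{i,k}=\hat\theta_{i,k}-\theta,\qquad e_k=\col\{e_{1,k},\ldots,e_{N,k}\},\qquad
V_k=\|e_k\|^2,\qquad \Delta_k=e_k-e_{k-1},\\
v_{i,k}=y_{i,k}-\bar H_i\theta,\qquad \xi_k=1+\|e_{k-1}\|+\sum_i\|v_{i,k}\| .
\end{gather*}
For $u=\col\{u^1,\ldots,u^N\}\in\R^{nN}$, define the quadratic forms
\[
\cH(u)=\sum_i\|\bar H_iu^i\|^2,\qquad
\cD_k(u)=\sum_{\{i,j\}\in E_k}\big(\varphi_k^\top(u^i-u^j)\big)^2 .
\]
Call a time interval \emph{complete} if during it every coordinate is
transmitted over every edge of $\mathcal E$. Let $\E_k$ denote expectation
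given the \emph{entire} graph sequence, and the observations and privacy noises
up to time $k$.

By \eqref{eq:algo} and symmetry, $\|\Delta_k\|\le Kh_k\xi_k$ and
\begin{equation}\label{eq:inner}
e_{k-1}^\top\Delta_k=\sum_{\{i,j\}\in E_k}\alpha_{ij,k}a_{ij,k}
(x_{i,k}-x_{j,k})(s_{ij,k}-s_{ji,k})
+\sum_i\beta_{i,k}(\bar H_ie_{i,k-1})^\top(v_{i,k}-\bar H_ie_{i,k-1}).
\end{equation}
Here $\E_{k-1}v_{i,k}=0$, and
$\E_{k-1}s_{ij,k}=2F_{ij,k}(C_{ij}-x_{i,k})-1$ is nonincreasing in $x_{i,k}$.
Hence $D_k:=-\E_{k-1}[e_{k-1}^\top\Delta_k]\ge0$, and
\[
\E_{k-1}V_k\le(1+Kh_k^2)V_{k-1}-2D_k+Kh_k^2 .
\]
The Robbins--Siegmund theorem \cite{RS} states that such an inequality, with
$V_k\ge0$ adapted, $D_k\ge0$ predictable and $\sum_kh_k^2<\infty$, implies
that almost surely $V_k$ has a finite limit and $\sum_kD_k<\infty$. In
particular, the $x_{i,k}$ and $\E_{k-1}\xi_k^2$ are bounded on almost every
path. Assumption~\ref{a:dither} iii) and \eqref{eq:inner} then give
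\begin{equation}\label{eq:diss}
D_k\ge\Big(\min_i\beta_{i,k}\Big)\cH(e_{k-1})
+c\Big(\min_{\{i,j\}\in\mathcal E}\alpha_{ij,k}\zeta_{ij,k}\Big)\cD_k(e_{k-1}).
\end{equation}

\begin{theorem}\label{thm:conv}
If Assumption~\ref{a:step} holds and $z_k=O(z_{k+1})$, then
$\hat\theta_{i,k}\to\theta$ almost surely for every $i$.
\end{theorem}

\begin{proof}
Take $\ell$ from Lemma~\ref{lem:block} a). Let $B_q=(q\ell,(q+1)\ell]$, and let
$I_q$ indicate that $B_q$ is complete. For large $q$, we have
$z_t\ge cz_{q\ell}$ on $B_q$ and $z_t\le Cz_{q\ell}$ on $B_{q-1}$. So
$\sum_qz_{q\ell}=\infty$. The martingale
$\sum_qz_{q\ell}(I_q-\E[I_q|G_1,\ldots,G_{q\ell}])$ is bounded in $L^2$ and
thus converges. By Lemma~\ref{lem:block} a), $\sum_qz_{q\ell}I_q=\infty$. On
the other hand, \eqref{eq:diss} gives
\[
\sum_qz_{q\ell}\sum_{t\in B_q}\big(\cH(e_{t-1})+\cD_t(e_{t-1})\big)<\infty .
\]
So the inner sum tends to zero along a sequence of complete intervals. Also
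$\Delta_k\to0$, since $e_k$ is bounded and
$\sum_kh_k^2\E\|v_{i,k}\|^2<\infty$. Lemma~\ref{lem:block} b), applied to
$u_t=e_{t-1}/(1+\sup_k\|e_k\|)$, shows that the limit of $V_k$ is zero.
\end{proof}

\begin{remark}
The condition $z_k=O(z_{k+1})$ holds whenever
$\zeta_{ij,k}=O(\zeta_{ij,k+1})$. It is not listed in \cite[Theorem 3]{KWZ},
but Section~\ref{sec:ex} shows that it cannot simply be omitted.
\end{remark}

\begin{theorem}\label{thm:rate}
Let $\zeta_{ij,k}=k^{-\epsilon_{ij}}$,
$\alpha_{ij,k}=\alpha_{ij}^\circ k^{-\gamma_{ij}}$ and, for large $k$,
$\beta_{i,k}=\beta_i^\circ k^{-\delta_i}$. Here
$\alpha_{ij}^\circ,\beta_i^\circ>0$, $\epsilon_{ij}\ge0$, $\gamma_{ij}>\frac12$
and $\max(\gamma_{ij}+\epsilon_{ij})<\min\delta_i\le\max\delta_i\le1$. Put
\[
b=\min\gamma_{ij},\qquad\delta=\max\delta_i,\qquad
\beta_*=\min\beta_i^\circ,\qquad a=\lambda_H\beta_*/N .
\]
If $\rho\delta>2$, then $\|e_k\|=O(r_k)$ almost surely, where
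\[
r_k=\begin{cases}
k^{-a},&\text{(A) if }\delta=1,\ a<b-\frac12;\\
k^{-a}\ln k,&\text{(B) if }\delta=1,\ a=b-\frac12;\\
k^{-(b-\delta/2)},&\text{(C) otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
We show that $L_k=\ln(1+V_k/r_k^2)$ is bounded. All estimates below hold almost
surely for all large times. In every case $r_k$ is eventually decreasing,
$k^{-b}/r_k\le k^{-\delta/2}$, and $g_k:=r_{k-1}^2/r_k^2-1=O(1/k)$.

Fix $\kappa>0$ with $4\kappa\le\min\delta_i-\max(\gamma_{ij}+\epsilon_{ij})$ and
$\rho(\delta/2-2\kappa)>1$. Markov's inequality and the Borel--Cantelli lemma
give $\xi_k=O(k^{\delta/2-2\kappa})$. Since $h_k\le Kk^{-b}$, it follows that
\begin{equation}\label{eq:slow}
\|\Delta_k\|/r_k=O(k^{-2\kappa}).
\end{equation}
Define
\[
W_k=V_{k-1}+r_k^2,\quad u_k=\frac{e_{k-1}}{\sqrt{W_k}},\quad
P_k=\frac{2e_{k-1}^\top\Delta_k}{W_k},\quad J_k=\frac{\|\Delta_k\|^2}{W_k},\quad
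Y_k=\min\{P_k+J_k,\,k^{-\kappa}\}.
\]
Then $\|u_k\|\le1$ and $P_k+J_k=(V_k-V_{k-1})/W_k\ge-1$. By \eqref{eq:slow},
eventually $Y_k=P_k+J_k$, and so
\begin{equation}\label{eq:log}
L_k-L_{k-1}=\ln(1+Y_k)+\ln\Big(1+\frac{g_kV_{k-1}}{V_{k-1}+r_{k-1}^2}\Big)
\le Y_k+g_k\|u_k\|^2 .
\end{equation}

Firstly, we show that the drift absorbs the variance of the bits. Since
$J_k\ge0$, we have $|Y_k|\le|P_k|+\min\{J_k,k^{-\kappa}\}$, whence
$Y_k+k^\kappa Y_k^2\le P_k+2k^\kappa P_k^2+3J_k$. By \eqref{eq:diss},
\eqref{eq:inner} and $\beta_{i,k}\le Kk^{-b-4\kappa}$,
\begin{align*}
\E_{k-1}P_k&\le-k^{-\delta}\big(2\beta_*\cH(u_k)+ck^{4\kappa}\cD_k(u_k)\big),\\
\E_{k-1}P_k^2&\le Ck^{-\delta}\big(\cD_k(u_k)+k^{-8\kappa}\big),\qquad
\E_{k-1}J_k\le Ck^{-2b}/W_k .
\end{align*}
Put $A_k=k^{-\delta}(2\beta_*\cH(u_k)+k^{3\kappa}\cD_k(u_k))\ge0$ and
$\varepsilon_k=k^{-2b}/W_k+k^{-\delta-\kappa}$. The three estimates give
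\begin{equation}\label{eq:drift}
\E_{k-1}[Y_k+k^\kappa Y_k^2]\le-A_k+C\varepsilon_k .
\end{equation}

Secondly, we bound sums of $A_t$ from below. Cut time into consecutive blocks
$B=[m,m+\lceil m^\kappa\rceil)$. By Lemma~\ref{lem:block} a), the probability
that $B$ is incomplete decays exponentially in $m^\kappa$. By the
Borel--Cantelli lemma, all late blocks are complete. Now $u_k$ is the first
part of the unit vector in the direction of $(e_{k-1},r_k)$, and
$\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$. So \eqref{eq:slow} gives
\[
\|u_{k+1}-u_k\|\le2(\|\Delta_k\|+r_k-r_{k+1})/r_k=O(k^{-2\kappa}),
\]
and $u_t$ varies by $O(m^{-\kappa})$ on $B$. Lemma~\ref{lem:block} b) and
$\sqrt x\le m^{-\kappa}+m^\kappa x$ yield
\[
2a\|u_t\|^2\le2\beta_*\cH(u_t)+Cm^{-\kappa}+Cm^\kappa\sum_{l\in B}\cD_l(u_l),
\qquad t\in B .
\]
Multiply by $t^{-\delta}$ and sum over $B$. Each $\cD_l(u_l)$ receives a
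coefficient $O(m^{2\kappa-\delta})$, which is eventually less than
$l^{3\kappa-\delta}$. Hence
\begin{equation}\label{eq:block}
\sum_{t\in B}2at^{-\delta}\|u_t\|^2\le\sum_{t\in B}(A_t+C\varepsilon_t).
\end{equation}
Any interval consists of whole blocks and at most two fragments, and
$\sum t^{-\delta}\le2$ on a fragment. So \eqref{eq:block} holds on every late
interval up to an additive constant. Combining this with \eqref{eq:log},
\eqref{eq:drift} and Lemma~\ref{lem:mart}, we find a random time $s_0$ such that
\begin{equation}\label{eq:main}
L_k\le L_s+C+\sum_{t=s+1}^k\Big[(g_t-2at^{-\delta})\|u_t\|^2+C\varepsilon_t\Big],
\qquad k\ge s\ge s_0 .
\end{equation}

Finally, we read off the rates. In cases (A) and (B), we have $\delta=1$ and
$g_t\le2a/t+O(t^{-2})$, and $\varepsilon_t\le t^{-2b}/r_t^2+t^{-1-\kappa}$ is
summable. So \eqref{eq:main} with $s=s_0$ bounds $L_k$.

In case (C), we have $g_t-2at^{-\delta}\le-ct^{-\delta}$,
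$t^{-2b}=t^{-\delta}r_t^2$ and $1-\|u_t\|^2=r_t^2/W_t\le\exp(-L_{t-1})$. So the
$t$-th summand in \eqref{eq:main} is at most
\[
t^{-\delta}\big(-c+C\exp(-L_{t-1})+Ct^{-\kappa}\big).
\]
After enlarging $s_0$, choose $L^*\ge L_{s_0}$ so that this is negative
whenever $t>s_0$ and $L_{t-1}>L^*$. Given $k\ge s_0$, let $s$ be the last time in
$[s_0,k]$ with $L_s\le L^*$. Only the first summand in \eqref{eq:main} can be
positive, and it is bounded. Thus $L_k\le L^*+C$.
\end{proof}

\begin{remark}\label{rem:rate}
Theorem~\ref{thm:rate} contains \cite[Theorem 4]{KWZ}. Indeed, $\rho>4$ implies
$\rho\delta>2$. Moreover, $\zeta_{ij,k}=k^{-\epsilon_{ij}}$ is admissible for
every density $k^{-\epsilon_{ij}}f_{ij}(xk^{-\epsilon_{ij}})$ with $f_{ij}$
continuous and positive, which covers the Gaussian, Laplacian and Cauchy
noises. For $\delta=1$ and $a>b-\frac12$, the factor $\ln k$ in \cite{KWZ} has
been removed.
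\end{remark}

\begin{remark}
The proof in \cite{KWZ} replaces the conditional mean of $a_{ij,k}$ given the
past by its stationary mean, with an exponentially small error. For a general
Markov chain this is valid only for the unconditional mean. No such replacement
is needed above, because the chain enters only through
Lemma~\ref{lem:block} a).
\end{remark}

\section{Trade-off between privacy and convergence rate}\label{sec:trade}

\begin{theorem}\label{thm:trade}
Suppose Assumptions \ref{a:graph}--\ref{a:noise} hold. For every
$\nu\in(\frac12,1)$ and $\chi\in[1,2\nu)$, there are privacy noises and
step-sizes satisfying Assumptions \ref{a:dither} and \ref{a:step} such that,
for all $i$,
\[
\E\FI_S(y_{i,k})=O(k^{-\chi}),\qquad
\|\hat\theta_{i,k}-\theta\|=O(k^{-(\nu-\chi/2)})\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Put $\epsilon=(\chi-1)/2$ and $\gamma=\nu-\epsilon$. Then
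$\gamma-\frac12=\nu-\chi/2>0$ and $\gamma+\epsilon<1$. Use centred Laplacian
noises of scale $k^\epsilon$. They satisfy $f=k^{-\epsilon}\min\{F,1-F\}$, so
$\eta_{ij,k}\le k^{-2\epsilon}$, and one can take $\zeta_{ij,k}=k^{-\epsilon}$ by
Remark~\ref{rem:rate}. Choose $\beta$ so large that
$\lambda_H\beta/N\ge\frac12$, and $2\lambda_i\beta>1$ whenever $\bar H_i\ne0$.
Set $\alpha_{ij,k}=k^{-\gamma}$. Set $\beta_{i,k}=\beta/k$ for
$k>\beta\max_j\lambda_{\max}(Q_j)$, and $\beta_{i,k}=0$ before.
Assumptions \ref{a:dither} and \ref{a:step} then hold. Theorem~\ref{thm:priv}
gives the privacy exponent $1+2\epsilon=\chi$. Since $\delta=1$, $\rho>2$ and
$a\ge\frac12>\gamma-\frac12$, case (C) of Theorem~\ref{thm:rate} gives the
error exponent $\gamma-\frac12$.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples have two sensors joined by a permanent edge of weight one, with
$C_{12}=0$ and $\theta=0$.

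\subsection{The coefficient in Theorem \ref{thm:priv}}
For $\delta_i<1$, \cite{KWZ} states \eqref{eq:privrate} with
$\beta_i^\circ/[2\lambda_i\beta_i^\circ-(\delta_i-2\epsilon_{ij})k^{\delta_i-1}]$
in place of $R_{ij,k}$. Take $n=1$, $H_{i,k}=1$, bounded observations,
$\delta_i=\frac34$, $k_{i,0}=10$ and $\beta_{i,10}=0.9$. Let the privacy noises
be centred Gaussian with constant variance $\sigma^2$, so that $\epsilon_{12}=0$
and $\eta=2/(\pi\sigma^2)$. At $k=10$ the stated bound is
$0.81\eta/1.725<0.47\eta$.

However, $x_{1,11}$ equals $0.9\,y_{1,10}$ plus an independent term that is
bounded uniformly in $\sigma$. As $\sigma\to\infty$, the probability that
$s_{12,11}=1$ given $y_{1,10}$ tends to $\frac12$, and its derivative is
$-(0.9+o(1))/(\sqrt{2\pi}\sigma)$. This one bit therefore carries information
$(0.81+o(1))\eta$, and the whole transcript carries at least as much.

\subsection{The regularity condition in Theorem \ref{thm:conv}}
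Take $n=2$, $H_{1,k}=I_2$, $H_{2,k}=0$, $w_{i,k}=0$ and all step-sizes $1/k$.
Use centred Laplacian noises of scale $1$ at odd times and $\Lambda k$ at even
times. Assumptions \ref{a:graph}--\ref{a:step} hold, with $\zeta_{12,k}=1$ at
odd times and $1/k$ at even times. By \eqref{eq:algo}, all estimates are
$O(\ln k)$, uniformly in $\Lambda$ and in the sample path.

Start the second coordinate of $\hat\theta_{2,k}$ at $1$. It moves only at even
times, by at most $2/k$, with conditional mean $O(\ln k/(\Lambda k^2))$. For
large $\Lambda$, it equals $1$ plus a centred $L^2$-bounded martingale plus a
drift of total variation at most $\frac12$. Its limit has mean at least
$\frac12$, so it does not converge to $0$ almost surely.

\section{Conclusion}\label{sec:concl}

This paper has reproved the privacy bound, the convergence rates and their
trade-off for the algorithm of \cite{KWZ}. In terms of privacy, fixing the bits
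reduces the problem to a comparison of coins. In terms of convergence, the gap
between the consensus and innovation time scales pays for both the quantization
noise and the waiting time for each edge, which leaves the scalar inequality
\eqref{eq:main}. Whether the trade-off is optimal among all one-bit algorithms
is not addressed here.

\appendices
\section{Lemmas}

\begin{lemma}\label{lem:block}
Suppose Assumptions \ref{a:graph} and \ref{a:obs} hold.

a) There are $\ell\in\mathbb N$ and $p>0$ such that, for every $k\ge1$, the
interval $(k,k+\ell]$ is complete with probability at least $p$ given
$G_1,\ldots,G_k$.

b) Let $B$ be a complete interval. Let $u_t\in\R^{nN}$ satisfy $\|u_t\|\le1$ and
$\|u_t-u_l\|\le\omega$ for $t,l\in B$, and put
$\Gamma=\sum_{l\in B}\cD_l(u_l)$. Then, with $K$ independent of $B$,
\[
\frac{\lambda_H}{N}\|u_t\|^2\le\cH(u_t)+K(\omega+\sqrt\Gamma),\qquad t\in B .
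\]
\end{lemma}

\begin{proof}
a) Choose $\ell_1\equiv1\pmod n$ so large that all $\ell_1$-step transition
probabilities are at least some $p_0>0$. Consider the times
$k+\ell_1,k+2\ell_1,\ldots,k+nM\ell_1$. With conditional probability at least
$p_0^{nM}$, the first graph is used at the first $n$ of them, the second graph
at the next $n$, and so on. Each graph then meets each coordinate. Take
$\ell=nM\ell_1$.

b) Fix an edge $\{i,j\}$ and a coordinate, and compare $t$ with a time in $B$ at
which that coordinate crosses that edge. This bounds the coordinate of
$u_t^i-u_t^j$ by $2\omega+\sqrt\Gamma$ in absolute value. By connectedness,
$u_t$ is within $K(\omega+\sqrt\Gamma)$ of $\bar u=\col\{u_t^1,\ldots,u_t^1\}$.
The quadratic form $\frac{\lambda_H}{N}\|\cdot\|^2-\cH$ is nonpositive at
$\bar u$ by Assumption~\ref{a:obs}, and it is Lipschitz on the ball of radius
$\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:mart}
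Let $\kappa>0$, and let $Y_t\in[-1,t^{-\kappa}]$ be adapted. Then, almost surely,
\[
\sup_{s\le k}\ \sum_{t=s+1}^k\big(Y_t-\E_{t-1}[Y_t+t^\kappa Y_t^2]\big)<\infty .
\]
\end{lemma}

\begin{proof}
Write the $t$-th summand as $t^{-\kappa}Z_t$. The inequalities
$\exp(x)\le1+x+x^2$ for $x\le1$ and $1+x\le\exp(x)$ give
$\E_{t-1}\exp(Z_t)\le1$. Put $U_0=1$ and $U_t=1+\exp(Z_t)U_{t-1}$. Then
$\E U_t\le t+1$. So $\sum_tU_t/t^3<\infty$ almost surely, and
$0\le\ln U_t=O(\ln t)$. Moreover,
\[
t^{-\kappa}Z_t\le t^{-\kappa}(\ln U_t-\ln U_{t-1}).
\]
By summation by parts and $\sum_tt^{-1-\kappa}\ln t<\infty$, the right side is
the general term of a convergent series. Its sums over intervals are therefore
bounded.
\end{proof}

\end{document}
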